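\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dp}{\Delta'_{\min}}
\newcommand{\Smin}{\Sigma_{\min}}

\begin{document}
\mainmatter

\title{A Short Proof of Logarithmic Regret\\ for Contextual $\epsilon$-Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Logarithmic Regret for Contextual $\epsilon$-Greedy}
\institute{}
\maketitle

\begin{abstract}
We revisit the $\epsilon$-greedy algorithm of Bento, Ioannidis, Muthukrishnan
and Yan for bandits with $K$ arms, i.i.d.\ contexts and linear payoffs. Its
$O(\log T)$ regret bound was derived from three tail inequalities, one of them
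for random matrices. We give an elementary, self-contained proof that applies
Markov's inequality to one potential function per arm. It covers the same
algorithm under the same hypothesis, and the coefficient of $\log T$ is smaller
by a factor $\sqrt d$. Our additive constant differs from the published one, and
it has to: we show that the published inequality is false when $K$ is very large.
The same proof yields that inequality verbatim after either of two repairs. One
is to lengthen the initial phase of the algorithm. The other is to increase the
exploration parameter by a factor of order $\log K/\log\log K$, and this order is
the best possible.

\medskip\noindent
\textbf{Keywords:} Contextual Linear Bandits, $\epsilon$-Greedy, Potential Functions
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner is repeatedly shown a context $x$,
picks one of $K$ arms, and sees the reward of that arm only. Its \emph{regret}
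$R(T)$ is the expected reward lost over $T$ steps, relative to a learner that
knows the best arm for every context. In the linear version of the problem,
$x\in\reals^d$ and arm $a$ has mean reward $x^\dagger\theta_a$, with $\theta_a$
unknown.

Bento \emph{et al.}~\cite{bento} propose an algorithm for this problem whose
memory and time per step do not grow with $T$. It plays the arms in turn for $p$
steps. From then on it explores with probability $p/t$ at time $t$, and otherwise
acts greedily on ridge regression estimates. Their main result
\cite[Theorem~2]{bento} asserts that, for a universal constant $C$, the condition
\begin{equation}\label{eq:hyp}
p\ \ge\ \frac{C K L'^2}{(\Dp)^2\,\Smin^2}
\end{equation}
implies
\begin{equation}\label{eq:published}
R(T)\ \le\ \Dmax\sqrt d\,\big(p+14Ke^{Q/4}+p\log T\big).
\end{equation}
(The parameters are defined in Section~\ref{sec:model}.) Their argument treats
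three sources of randomness separately: the noise by a sub-gaussian tail bound,
the empirical covariance by a matrix concentration theorem, and the number of
samples by Bernstein's inequality. The three bounds are then combined by
conditioning and splitting into cases.

In this paper, we handle all three at once. We attach to each arm a number, its
\emph{potential}, with two properties. The greedy choice is optimal whenever all
potentials are at most $1/2$, and exploring an arm shrinks its expected potential
by a fixed factor. The computation also shows that \eqref{eq:published} needs a
correction, for the following reason.

\medskip\noindent
{\bf Example 1.} {\em (Lucky Arms)}
One arm always pays $1/2$, and each of the others pays $\pm1$ with equal
probability. Condition \eqref{eq:hyp} allows $p=mK$ with $m$ constant, so the
initial phase samples each arm only $m$ times. When $K$ is large, many inferior
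arms return $+1$ on every sample. The greedy choice stays wrong until each of
them has been explored again, and Theorem~\ref{th:lower} shows that this costs
more than \eqref{eq:published} allows.\hfill$\square$

\medskip
We make three contributions.
\begin{itemize}
\item We give a short proof of logarithmic regret for the algorithm of
\cite{bento} under \eqref{eq:hyp}, with an explicit $C$. It invokes no
concentration theorem and no result of \cite{bento}.
\item We show that no universal $C$ makes \eqref{eq:hyp} imply
\eqref{eq:published}. The theorem therefore cannot be proved exactly as printed.
Only its additive term is at fault, and the term we put in its place is of the
right form.
\item We prove \eqref{eq:published} as printed in three cases: when $T$ is large,
when $C$ is of order $\log K/\log\log K$ (which is optimal), and when the initial
phase lasts $\lceil p\log p\rceil$ steps.
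\end{itemize}

Section~\ref{sec:related} reviews earlier analyses and the sources of our tools.
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the
results. The short proof is in Section~\ref{sec:proof}.
Sections~\ref{sec:lower} and~\ref{sec:long} treat the counterexample and the
longer initial phase, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Auer \emph{et al.}~\cite{auer} analyze $\epsilon$-greedy without contexts, with
an exploration probability of order $1/t$. They bound the number of exploration
samples and the deviation of the sample means separately. Langford and
Zhang~\cite{langford} learn from exploration steps only, which keeps the recorded
contexts i.i.d. Bento \emph{et al.}~\cite{bento}, the work closest to ours,
combine these ideas with ridge regression. We keep their algorithm and their
division of the regret into exploration and greedy mistakes. We are not aware of
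another proof of their theorem, or of an earlier correction to it.

Several later papers study related algorithms. Goldenshluger and
Zeevi~\cite{goldenshluger} obtain logarithmic regret under a margin condition by
exploring at predetermined times, and Bastani and Bayati~\cite{bastani} extend
this approach to high dimensions. Chen \emph{et al.}~\cite{chen} study
$\epsilon$-greedy with least squares. Their tail bound again has separate terms
for the sample count, the design matrix and the noise, and it is useful only for
exploration rates much larger than $p/t$. Arya and Sriperumbudur~\cite{arya}
analyze a kernel version through second moments, and their regret bounds are
polynomial in $T$.

The tools we use are classical. Lemma~\ref{lem:cosh} is the one-step form of the
hyperbolic cosine inequality of Pinelis and Sakhanenko~\cite{ps}; see also
Pinelis~\cite[proof of Theorem~3.2]{pinelis}. We prove it in full and claim no
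novelty for it. Treating an empirical covariance as a vector, measured in the
Frobenius norm, is standard in the study of kernel ridge
regression~\cite{caponnetto,smale}. Discounting an exponential moment by the
number of samples is a familiar way to handle random sample sizes in
bandits, used for instance in~\cite{garivier}. What we add is to merge these
devices into one potential, whose decay gives the regret bound directly.

\section{Model}\label{sec:model}

We work in the setting of \cite{bento}. The symbol $\dagger$ denotes
transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius
norm of a matrix. Logarithms are natural, and $\log^+=\max\{0,\log\}$.

\paragraph{Contexts.}
The contexts $x_1,x_2,\dots$ are i.i.d., with values in a finite subset $\X$ of
the unit ball of $\reals^d$. Let $\Sigma=\E\{x_1x_1^\dagger\}$, let $\Smin$ be its
least non-zero eigenvalue, and let $V$ be its range. Almost surely $x_t\in V$,
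because $\E\{(v^\dagger x_t)^2\}=0$ for $v\in\ker\Sigma$. Also,
$\Smin\le\|\Sigma\|\le\operatorname{tr}\Sigma\le1$, so the quantity
$\min\{1,\Smin\}$ used in \cite{bento} equals $\Smin$.

\paragraph{Arms and Payoff.}
The set of arms is $\A=\{1,\dots,K\}$, with $K\ge2$. If played at time $t$, arm
$a$ pays $x_t^\dagger\theta_a+\epsilon_{a,t}$, where
$\E\{\epsilon_{a,t}\mid x_t\}=0$. As in \cite{bento}, payoffs are scaled so that
$Q=\max_a\|\theta_a\|\le1$. The tuples $(x_t,(\epsilon_{a,t})_{a\in\A})$ are
independent across time and independent of the learner's random draws.

\medskip\noindent
{\bf Assumption 1.} {\em There is an $L>0$ such that
$\E\{e^{s\epsilon_{a,t}}\}\le e^{s^2L^2}$ for all $s\in\reals$, $a\in\A$ and
$t\ge1$.}

\paragraph{Regret.}
If the learner plays $a_t$ at time $t$, then
\[
R(T)=\E\Big\{\sum_{t=1}^T\big(\max_{a}x_t^\dagger\theta_a-x_t^\dagger\theta_{a_t}\big)\Big\}.
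\]
Let $\Dmax=\max_{a,b}\|\theta_a-\theta_b\|$. By Cauchy--Schwarz, each summand is
at most $\Dmax$. Let $\Dmin$ be the least positive value of
$\max_b x^\dagger\theta_b-x^\dagger\theta_a$ over $x\in\X$ and $a\in\A$. Finally,
put $\Dp=\min\{1,\Dmin\}$ and $L'=\max\{1,L\}$.

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg} restates the algorithm of \cite{bento}. We say that it
\emph{explores} arm $a$ whenever it records a reward of $a$, including during the
first $p$ steps.

\begin{algorithm}[t]
\caption{Contextual $\epsilon$-greedy \cite{bento}, with integer parameter $p$}
\label{alg}
\begin{algorithmic}
\STATE Start with $n_a=0$, $A_a=0\in\reals^{d\times d}$ and $b_a=0\in\reals^d$ for each arm $a$
\FOR{$t=1,2,\dots$}
\IF{$t\le p$, or a fresh coin with heads probability $p/t$ shows heads}
\STATE Take $a=1+(t\bmod K)$ if $t\le p$, and draw $a$ uniformly from $\A$ otherwise
\STATE Play $a$ and observe the reward $r$
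\STATE Add $1$ to $n_a$, add $x_tx_t^\dagger$ to $A_a$, and add $rx_t$ to $b_a$
\ELSE
\STATE For each arm $a$, solve $\big(n_a^{-1/2}I+A_a/n_a\big)\hat\theta_a=b_a/n_a$
\STATE Play an arm that maximizes $x_t^\dagger\hat\theta_a$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our bounds are expressed through
\[
\kappa=\Big(\frac{\Dp\Smin}{100L'}\Big)^2,\qquad \gamma=\frac{\kappa p}{K}.
\]
Condition \eqref{eq:hyp} says exactly that $\gamma\ge C/10^4$. Informally, each
exploration of an arm removes a fraction $\kappa$ of its potential. By time $t$,
an arm has been explored about $(p/K)(1+\log(t/p))$ times, so its potential is at
most about $(p/t)^\gamma$. Greedy mistakes should thus become rare after about
$pK^{1/\gamma}$ steps. Our main theorem confirms this.

\begin{theorem}\label{th:main}
Suppose that Assumption~1 holds and that $p$ satisfies \eqref{eq:hyp} with
$C=2\cdot10^4$, that is, $\gamma\ge2$. Then, for all $T\ge1$,
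Algorithm~\ref{alg} has regret
\[
R(T)\le p\Dmax\Big(1+(2K)^{1/\gamma}+\Big(1-\frac1K\Big)\log^+\frac Tp\Big).
\]
\end{theorem}

\subsection{Scaling of $p$ with $K$}

To compare Theorem~\ref{th:main} with \eqref{eq:published}, let
$\ell(K)=\log(2K)/\log\log(2K)$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, suppose that either
{\rm(a)} $\gamma\ge\ell(K)$ or {\rm(b)} $\log(T/p)\ge K\sqrt{2K}$. Then
$R(T)\le p\Dmax(1+\log T)$. In particular, \eqref{eq:published} holds.
\end{corollary}
\begin{proof}
For $T\le p$ we have $R(T)\le p\Dmax$. For $T>p$ it suffices to check that
$(2K)^{1/\gamma}\le\log p+K^{-1}\log(T/p)$. In case (a), the left side is at most
$\log(2K)\le\log p$. In case (b), it is at most $\sqrt{2K}\le K^{-1}\log(T/p)$.
\qed
\end{proof}

So \eqref{eq:hyp} with $C=10^4\ell(K)$ implies \eqref{eq:published} for all $T$;
note that $\ell(K)\ge e>2$. Since $\ell(K)\le20$ for $K\le10^{30}$, the published
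theorem holds with $C=2\cdot10^5$ for up to $10^{30}$ arms. However, no constant
works for every $K$.

\begin{theorem}\label{th:lower}
Let $m\ge1$, $M\ge2$ and $K\ge(3M)^{3m}$ be integers. There is an instance with
$K$ arms, $d=L=\Smin=1$ and $\Dmin=\Dmax=Q=1/2$ on which Algorithm~\ref{alg} with
$p=mK$ has regret
\[
R(Mp)\ge p\Dmax(M-1)/4 .
\]
\end{theorem}

These instances satisfy \eqref{eq:hyp} for every $C\le m/4$. Take $M=m^2$,
$K=(3m^2)^{3m}$ and $T=Mp$, and let $m\to\infty$. The right side of
\eqref{eq:published} is then $p\Dmax\cdot O(m\log m)$, whereas
$R(T)\ge p\Dmax(m^2-1)/4$. Hence \emph{\eqref{eq:published} fails for every
universal $C$}. Since $\ell(K)\sim6m$, it fails even for $C=\ell(K)/25$, so
Corollary~\ref{cor}(a) is sharp up to a constant factor.

If instead we fix $m$ and let $M\to\infty$ with $K=(3M)^{3m}$, then
$R(Mp)=\Omega(pK^{1/(3m)})$, while $\log(Mp)=O(\log K)$. Here
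$\gamma=m/(4\cdot10^4)$. Thus an additive term of the form $pK^{c/\gamma}$, with
$c>0$ constant, cannot be avoided in Theorem~\ref{th:main}.

\subsection{Lengthening the Initial Phase}

The error in \cite{bento} that accounts for this lies in Lemma~2 of that paper.
It claims that, with probability at least $1-t^{-p/(16K)}$, an arm has been
explored at least $\frac{p}{2K}\log t$ times before time $t$. At $t=p+1$, however,
no arm has been explored more than $\lceil p/K\rceil$ times. If the missing
samples are supplied at the start, both \eqref{eq:hyp} and \eqref{eq:published}
can be kept unchanged.

\begin{theorem}\label{th:long}
In Algorithm~\ref{alg}, replace both tests $t\le p$ by $t\le\lceil p\log p\rceil$.
Under the hypotheses of Theorem~\ref{th:main}, the resulting algorithm satisfies
$R(T)\le\Dmax(p+8K+p\log T)$, and hence \eqref{eq:published}, for all $T\ge1$.
\end{theorem}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

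For $t>p$, form the estimates $\hat\theta_a$ from the data recorded up to time
$t-1$, whether or not the algorithm uses them. Let $\beta_t$ be the probability
that some maximizer of $x_t^\dagger\hat\theta_a$ is suboptimal for $x_t$. Each
step costs at most $\Dmax$, a uniformly drawn arm is optimal with probability at
least $1/K$, and $\sum_{p<t\le T}1/t\le\log^+(T/p)$. Therefore
\begin{equation}\label{eq:split}
R(T)\le\Dmax\Big(p+\Big(1-\frac1K\Big)\,p\log^+\frac Tp+\sum_{t>p}\beta_t\Big),
\end{equation}
and it remains to show that $\sum_{t>p}\beta_t\le p(2K)^{1/\gamma}$.

Fix an arm $a$. Let $J_t$ be $1$ if $a$ is explored at time $t$, and $0$
otherwise. We place the covariance error and the noise side by side, in a
$d\times(d+1)$ matrix $Z_t$ of mean zero, and sum over the explorations of $a$:
\[
Z_t=\big[\,x_tx_t^\dagger-\Sigma\ \big|\ \epsilon_{a,t}x_t\,\big],\qquad
S_t=\sum_{i\le t}J_iZ_i,\qquad n_t=\sum_{i\le t}J_i .
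\]
The \emph{potential} of the arm is
\[
\Phi_t=e^{-h\delta n_t}\cosh\|hS_t\|,\qquad\text{where}\quad
\delta=\frac{\Dp\Smin}{5},\quad h=\frac{\delta}{100L'^2}.
\]
The constants are chosen so that $h\delta=4\kappa$ and $50(hL')^2=2\kappa$. We
first check that a small potential forces an accurate estimate.

\begin{lemma}\label{lem:accurate}
If $t\ge p$ and $\Phi_t\le1/2$, then, almost surely, the estimate formed from the
data up to time $t$ satisfies $|x^\dagger(\hat\theta_a-\theta_a)|<\Dmin/2$ for all
$x\in\X\cap V$.
\end{lemma}
\begin{proof}
Write $S_t/n_t=[\,D\mid\xi\,]$ and $\lambda=n_t^{-1/2}$. Since $\cosh y>e^y/2$, the
hypothesis gives $\|S_t\|\le\delta n_t$, so $\|D\|,\|\xi\|\le\delta$. Since
$n_t\ge\lfloor p/K\rfloor\ge1/\kappa\ge\delta^{-2}$, we also have
$\lambda\le\delta$.

Let $\theta$ be the orthogonal projection of $\theta_a$ onto $V$, and let
$u=\hat\theta_a-\theta$. All recorded contexts lie in $V$, so
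$b_a=A_a\theta+n_t\xi$, and $\hat\theta_a$ and $u$ lie in $V$. As
$A_a/n_t=\Sigma+D$, the equation defining $\hat\theta_a$ becomes
\[
(\lambda I+\Sigma+D)\,u=\xi-\lambda\theta .
\]
Taking the inner product with $u$ gives
$(\lambda+\Smin-\delta)\|u\|^2\le2\delta\|u\|$. The first factor exceeds
$\frac45\Smin$, so $\|u\|<\Dp/2$. Finally,
$|x^\dagger(\hat\theta_a-\theta_a)|=|x^\dagger u|\le\|u\|$ for $x\in\X\cap V$. \qed
\end{proof}

To show that the potential decays, we use the following inequality
of~\cite{ps,pinelis}.

\begin{lemma}\label{lem:cosh}
If $s$ is a fixed vector and $Z$ is a random vector of mean zero in a Euclidean
space, then $\E\cosh\|s+Z\|\le\cosh\|s\|\cdot\E\{e^{\|Z\|}-\|Z\|\}$.
\end{lemma}
\begin{proof}
Put $r=\|s\|$ and $z=\|Z\|$. Write $s=rv$ with $\|v\|=1$, and
$\langle v,Z\rangle=\rho z$ with $|\rho|\le1$. Then
$\|s+Z\|^2=\frac{1+\rho}2(r+z)^2+\frac{1-\rho}2(r-z)^2$. The function
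$\cosh\sqrt y=\sum_k y^k/(2k)!$ is convex for $y\ge0$, so
\begin{align*}
\cosh\|s+Z\|&\le\tfrac{1+\rho}2\cosh(r+z)+\tfrac{1-\rho}2\cosh(r-z)\\
&=\cosh r\cosh z+\rho\sinh r\,(\sinh z-z)+\rho z\sinh r\\
&\le(e^z-z)\cosh r+\langle v,Z\rangle\sinh r .
\end{align*}
The last step uses $\rho\sinh r\le\cosh r$ and $\sinh z\ge z$. The final term has
mean zero. \qed
\end{proof}

We apply this to $hZ_t$. Since $\|Z_t\|\le2+|\epsilon_{a,t}|$ and
$e^{|y|}\le e^y+e^{-y}$, Assumption~1 gives $\E\{e^{\|Z_t\|/L'}\}\le2e^3<50$. As
$hL'\le1$, it follows that
\[
\E\{e^{\|hZ_t\|}-\|hZ_t\|\}
=1+\sum_{k\ge2}(hL')^k\,\frac{\E\{(\|Z_t\|/L')^k\}}{k!}
\le1+50(hL')^2=1+2\kappa .
\]
Now $J_t$, $Z_t$ and the pair $(S_{t-1},n_{t-1})$ are independent. If $J_t=0$, the
potential does not change. If $J_t=1$, then by Lemma~\ref{lem:cosh} its
expectation is multiplied by at most
$e^{-4\kappa}(1+2\kappa)\le e^{-2\kappa}\le1-\kappa$. Hence
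$\E\Phi_t\le(1-\kappa\,\E J_t)\,\E\Phi_{t-1}$, and since $\Phi_0=1$,
\begin{equation}\label{eq:decay}
\E\Phi_t\le e^{-\kappa\,\E n_t}.
\end{equation}

Only the \emph{mean} number of explorations enters \eqref{eq:decay}. For $t>p$,
using $(K+1)/p\le1/4$ and $\log2<3/4$,
\begin{equation}\label{eq:count}
\E n_{t-1}\ge\frac pK-1+\sum_{i=p+1}^{t-1}\frac p{Ki}
\ge\frac pK\Big(1-\frac Kp+\log\frac tp-\frac1p\Big)
\ge\frac pK\log\frac{2t}p .
\end{equation}
If all $K$ potentials at time $t-1$ are at most $1/2$, then by
Lemma~\ref{lem:accurate} every estimated reward for $x_t$ is off by less than
$\Dmin/2$, so every greedy arm is optimal. Markov's inequality,
\eqref{eq:decay} and \eqref{eq:count} therefore give
\[
\beta_t\le2K\Big(\frac p{2t}\Big)^\gamma=\Big(\frac\tau t\Big)^\gamma,
\qquad\text{where}\quad\tau=\frac p2\,(2K)^{1/\gamma}.
\]
Since $\beta_t\le1$ and $\gamma\ge2$,
\[
\sum_{t>p}\beta_t\le\int_0^\infty\min\{1,\tau^2/t^2\}\,dt=2\tau=p(2K)^{1/\gamma}.
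\]
Together with \eqref{eq:split}, this proves the theorem. \qed

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

We use the instance of Example~1. Let $d=1$ and $\X=\{1\}$. Arm $1$ has
$\theta_1=1/2$ and no noise. Every other arm has $\theta_a=0$ and independent
noise uniform on $\{-1,+1\}$. Assumption~1 holds with $L=1$, because
$\cosh s\le e^{s^2}$. The estimate of an arm with $n$ recorded rewards is their
average divided by $1+n^{-1/2}$.

Call an arm $a\ge2$ \emph{lucky} at time $t\ge p$ if all its rewards recorded up
to time $t$ equal $+1$. A lucky arm has estimate at least $1/2$, and arm $1$
always has estimate below $1/2$. So the greedy choice is suboptimal while a lucky
arm exists.

Let $T=Mp$, and let $N_a$ be the number of explorations of arm $a$ up to time
$T$. Then $\E\sum_aN_a\le p\log(eM)$. By Markov's inequality, with probability at
least $1/2$,
\[
\frac1{K-1}\sum_{a\ge2}N_a\le\frac{2p\log(eM)}{K-1}\le4m\log(eM).
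\]
On this event, the convexity of $y\mapsto2^{-y}$, together with $4\log2<3$ and
$K\ge(3M)^{3m}\ge(eM)^{3m}+1$, gives
\[
\sum_{a\ge2}2^{-N_a}\ge(K-1)(eM)^{-3m}\ge1 .
\]
The exploration times and explored arms are independent of the noise. Given them,
the arms $a\ge2$ are lucky at time $T$ independently, with probabilities
$2^{-N_a}$. On the event above, the conditional probability that none is lucky is
thus $\prod_{a\ge2}(1-2^{-N_a})\le1/e$. Hence some arm is lucky at time $T$ with
probability at least $(1-1/e)/2>0.3$.

Now let $p<t\le T$. An arm that is lucky at time $T$ is lucky at time $t-1$, so a
lucky arm exists at time $t-1$ with probability above $0.3$. This event is
independent of the learner's random draws at time $t$. Given it, a greedy step is
suboptimal surely, and an exploration step is suboptimal with probability
$1-1/K$. As $K\ge216$, step $t$ is suboptimal with probability at least
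$0.3\,(1-1/K)\ge1/4$. Every suboptimal step costs $\Dmax$, so
$R(T)\ge\Dmax(T-p)/4$. \qed

\section{Proof of Theorem \ref{th:long}}\label{sec:long}

Let $w=\lceil p\log p\rceil$, so that $p\le w\le p^2$. If $T<w$, then either
$T\le p$ or $p<T\le p\log p\le p\log T$, and the bound $R(T)\le\Dmax T$ suffices.
Assume now that $T\ge w$.

Lemma~\ref{lem:accurate} and \eqref{eq:decay} hold for the modified algorithm with
the same proofs. For $t>w$, the count \eqref{eq:count} becomes
\[
\E n_{t-1}\ge\frac pK\Big(\frac wp-\frac Kp+\log\frac tw-\frac1w\Big)
\ge\frac pK\log\frac{pt}{2w}.
\]
Hence $\beta_t\le2K\big(2w/(pt)\big)^\gamma\le8Kw^2/(pt)^2$, and
$\sum_{t>w}\beta_t\le8Kw/p^2\le8K$. Arguing as for \eqref{eq:split},
\[
R(T)\le\Dmax\big(w+p\log(T/w)+8K\big)\le\Dmax\big(p+p\log T+8K\big),
\]
because $w\le1+p\log p\le p+p\log w$. \qed

\section{Conclusions}\label{sec:conclusion}

The logarithmic regret of contextual $\epsilon$-greedy follows from one estimate,
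$\E\Phi_t\le e^{-\kappa\E n_t}$, which accounts for the noise, the empirical
covariance and the random sample size together. The same estimate shows that
greedy mistakes become rare after about $pK^{1/\gamma}$ steps. A delay of this
form is unavoidable, and it is the reason why the additive term in \cite{bento}
must be corrected. We have not optimized the numerical constants. In particular,
Theorems~\ref{th:main} and~\ref{th:lower} determine the exponent of $K$ in this
delay only up to a constant factor.

\end{document}
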